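\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Large Deviations of a Balanced Network of Learning Neurons:\\
a Logarithmic Threshold for Runaway Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the process-level Large Deviation Principle (LDP) for a lattice of
neurons whose translation-invariant connections $J^k$ are not summable but are
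balanced, meaning that their Fourier series converges uniformly at a polynomial
rate. Every synapse is modulated by the same bounded learning rule, an
$\alpha$-H\"older function of the past of its two neurons, with
$0<\alpha\le1$. The noise is a nondegenerate Gaussian martingale with
polynomially decaying spatial correlations. The internal dynamics is one-sided
Lipschitz and at most cubic. When $\sum_{|k|\le n}|J^k|$ grows like
$(\log n)^a$, we prove that the critical exponent is $a=(1+\alpha)/2$. Below it,
every rule gives an LDP with a good rate function. At it, every rule gives
exponentially tight laws; the LDP itself is left open there. Above it, for every
choice of signs, some arbitrarily weak rule lets the neurons learn their own
positions and undo the cancellation. With a probability which is only
exponentially small in the number of neurons, all of them then reach levels that
diverge with the size of the network, and no LDP with a good rate function holds.
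\end{abstract}

\noindent\textit{MSC:} Primary 60F10; secondary 60K35, 92B20, 82C32.\\
\textit{Keywords:} large deviations, neural network, learning, lattice,
long-range interaction, empirical measure, metric entropy.

\section{Introduction}

This paper asks whether cancellation between excitation and inhibition can keep
a large network under control once its synapses are allowed to learn. A neuron
which listens to very many others must somehow receive a finite input. In a
mean-field model this is arranged by dividing the weights by the size of the
population. Faugeras and MacLaurin \cite{FM} instead place the neurons on a
lattice and let the unscaled weights decay with distance. They allow correlated
noise and weights which depend on past activity, and they obtain an LDP for the
stationary empirical measure. Their argument requires the weights to be
absolutely summable.

If the weights $J^k$ have both signs, summability looks far too strong. For
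frozen synapses the input is a convolution, whose mean square is controlled by
the Fourier transform of $J$. With random signs this transform is bounded as
soon as $|J^k|\le|k|^{-p}$ with $p>d/2$. With learning, however, the input to
neuron $j$ is
\begin{equation}\label{eq:input}
\sum_k J^k\Lambda_t(U^j,U^{j+k}),
\end{equation}
where the rule $\Lambda_t$ depends on the two paths up to time $t$. The rule is
not told the displacement $k$. Could it nevertheless discover the sign of $J^k$,
and so turn a cancelling sum into a divergent one?

We show that it can, at the scale of large deviations, and that cancellation is
worth only a power of a logarithm. For bounded Lipschitz rules, and under the
assumptions of Section \ref{sec:assumptions}, the LDP holds for balanced weights
with $\sum_k|J^k|/\log(2+|k|)<\infty$. This becomes false if the logarithm is
raised to any power greater than one.

The exponent can be guessed as follows. Suppose that
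$\sum_{|k|\le n}|J^k|\approx(\log n)^a$ and that the rule is $\alpha$-H\"older.
Suppose also that a rare fluctuation has written the first $\ell$ binary digits
of each neuron's position into its path. To be legible against the noise, $\ell$
marks made in bounded time need an amplitude of about $\ell^{-1/2}$. The rule
can respond to such marks with strength $\ell^{-\alpha/2}$, and can use them to
correct the signs up to a distance $2^{c\ell}$. The resulting input is
$\ell^{a-\alpha/2}$, which writes the next mark in a time
$\ell^{-a-(1-\alpha)/2}$. These times are summable exactly when
$a>(1+\alpha)/2$. Our task is to construct a rule which achieves this, and to
show that no rule does better.

We recall the closest earlier work. The process-level LDP for Gibbs fields of
Georgii \cite{Ge} assumes absolute summability. MacLaurin \cite{Ma} extends
\cite{FM} to sparse random connections with learning, under a tail condition on
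the absolute values of the connections. Dereudre and Roelly \cite{DR} construct
lattice diffusions with irregular path-dependent drifts which are local in space.
The use of cancellation in place of summability goes back at least to Khanin and
Sinai \cite{KS}, who proved the existence of the free energy of spin systems
down to the decay exponent $d/2$. Ben Arous and Guionnet \cite{BG} treat the
large deviations of a related mean-field dynamics. In these last two works each
pair of sites has its own independent coupling, and the interaction is a product
of spins. Here the signs depend only on the displacement and the interaction is
a general function of two paths, so that the signs can be learnt. We know of no
earlier threshold, or counterexample, for this situation. Our way of passing
from exponential moments of the drift to an LDP is close to that of Hoeksema,
Holding, Maurelli and Tse \cite{HHMT} for singular mean-field drifts. The new
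ingredients are the estimates on \eqref{eq:input} and the construction of the
rule.

The model, the main theorem and the assumptions are in Section \ref{sec:model}.
Section \ref{sec:proofs} proves the two positive statements, and Section
\ref{sec:runaway} constructs the rule which runs away. Section \ref{sec:example}
applies the results to FitzHugh--Nagumo neurons with Hebbian synapses.

\section{The Model and Preliminary Definitions}\label{sec:model}

\subsection{Preliminaries}

For $k\in\Z^d$ let $|k|=\max_p|k(p)|$. Put $V_n=\{k:|k|\le n\}$ and $N=|V_n|$.
Neurons are indexed by $V_n$, viewed as a torus, so their indices are added
modulo $2n+1$. Fix $T>0$, let $\T=\mathcal C([0,T],\R)$, and write
$\norm{x}_t=\sup_{s\le t}|x_s|$. We give $\T^{\Z^d}$ the product topology and
$\mathcal P(\T^{\Z^d})$ the weak topology. The empirical measure of
$X\in\T^{V_n}$ is
\[
\hat\mu^n(X)=\frac1N\sum_{j\in V_n}\delta_{S^j\tilde X},
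\]
where $\tilde X$ is the periodic extension of $X$ and $S^j$ is the shift.

All LDPs have speed $N$. A rate function is good if its level sets are compact.
Laws $\Pi^n$ are exponentially tight if for each $M$ there is a compact
$\mathcal K$ with $\limsup_n N^{-1}\log\Pi^n(\mathcal K^c)\le-M$. On a Polish
space, an LDP with a good rate function implies exponential tightness
\cite[Exercise 4.1.10]{DZ}. The positive constants $C,c$ may change from line to
line. They never depend on $n$, on the time $t$, or on the scales $\ell$ and $L$
introduced below.

\subsection{The Model and the Main Result}

Let $0<\alpha\le1$. A \emph{rule of order $\alpha$} is a Borel function
$\Lambda:[0,T]\times\T\times\T\to\R$ such that, for some $M$,
\[
|\Lambda_t(x,y)|\le M,\qquad
|\Lambda_t(x,y)-\Lambda_t(x',y')|\le
M\big(\norm{x-x'}_t^\alpha+\norm{y-y'}_t^\alpha\big).
\]
The least such $M$ is written $|\Lambda|_\alpha$. Given real weights
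$(J^k)_{k\in\Z^d}$ and a constant $U_{ini}$, the network is
\begin{equation}\label{eq:model}
U^j_t=U_{ini}+\int_0^t\Big(\mathfrak b_s(U^j)
+\sum_{k\in V_n}J^k\Lambda_s(U^j,U^{j+k})\Big)ds+W^j_t,\qquad j\in V_n .
\end{equation}
This is the equation of \cite{FM} with the interaction $\Lambda^k=J^k\Lambda$.
It has a weak solution which is unique in law (see Section \ref{sec:proofs}).
Let $\Pi^n$ be the law of $\hat\mu^n(U)$.

Put $\kappa_n=\sum_{k\in V_n}|J^k|$. We call $J$ \emph{balanced} if, for some
$\gamma>0$,
\begin{equation}\label{eq:balanced}
\sup_{\theta\in[-\pi,\pi]^d}\Big|\sum_{r<|k|\le r'}J^ke^{i\langle k,\theta\rangle}\Big|
\le Cr^{-\gamma}\qquad\text{for all }1\le r<r'.
\end{equation}
By Parseval's identity, balanced weights are square summable.

\begin{theorem}\label{thm:main}
Suppose that the assumptions of Section \ref{sec:assumptions} hold. Let
$0<\alpha\le1$ and $\beta=(1+\alpha)/2$.
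\begin{enumerate}
\item[(i)] If $J$ is balanced and $\sum_k|J^k|(\log(2+|k|))^{-\beta}<\infty$,
then for every rule of order $\alpha$ the laws $(\Pi^n)$ satisfy an LDP with a
good rate function.
\item[(ii)] If $J$ is balanced and $\kappa_n=O((\log n)^\beta)$, then for every
rule of order $\alpha$ the laws $(\Pi^n)$ are exponentially tight.
\item[(iii)] If $J$ is square summable and $\liminf_n\kappa_n/(\log n)^a>0$ for
some $a>\beta$, then for each $\delta>0$ there is a continuous rule $\Lambda$,
not depending on $n$, with $|\Lambda|_\alpha\le\delta$ and
\begin{equation}\label{eq:runaway}
\PP\Big(\min_{j\in V_n}\norm{U^j}_T\ge c(\log n)^{1/6}\Big)\ge e^{-CN}
\qquad\text{for all large }n .
\end{equation}
Here $c$ and $C$ may depend on $\delta$. For this rule $(\Pi^n)$ is not
exponentially tight, and so satisfies no LDP with a good rate function.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:example}
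If $J$ is balanced and $\kappa_n\asymp(\log n)^a$, the three parts apply when
$a<\beta$, $a\le\beta$ and $a>\beta$ respectively. Thus some rule of order
$\alpha$ runs away if and only if $a>\beta$. Every $a>0$ occurs: take
$|J^k|=|k|^{-d}(\log(1+|k|))^{a-1}$ for $k\ne0$, with independent fair signs.
Indeed fair signs give \eqref{eq:balanced} almost surely whenever
$|J^k|\le C|k|^{-p}$ with $p>d/2$. To see this, apply Hoeffding's inequality on
a grid of polynomially many $\theta$, and then the Borel--Cantelli lemma. This
bounds the sums with $r'\le2r$ by $Cr^{d/2-p}\sqrt{\log 2r}$, and one adds over
dyadic blocks.
\end{remark}

\begin{remark}
When $\alpha=1$, the proof shows that the rate function in (i) is the pointwise
limit, as $L\to\infty$, of the rate functions of the networks whose weights are
cut off at distance $2^L$. We do not decide whether the LDP holds under the
hypothesis of (ii). Part (iii) concerns rare events, and makes no claim about
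the typical behaviour of the network.
\end{remark}

\subsection{Assumptions}\label{sec:assumptions}

The noise is a moving average of independent Brownian motions
$(B^j)_{j\in V_n}$, as in \cite[Section 4]{FM}. Unlike that paper, we require it
to be nondegenerate and its coefficients to have a polynomial tail. Independent
Brownian noise is a special case.

\begin{assumption}\label{as:noise}
$W^j_t=\sum_{k\in\Z^d}\int_0^tc^k(s)\,dB^{j-k}_s$, where the $c^k$ are real
$\mathcal C^1$ functions and, for some $\gamma>0$ and all $r\ge1$,
\[
\sum_{|k|>r}\big(\norm{c^k}_T+\norm{\dot c^k}_T\big)\le Cr^{-\gamma},\qquad
\inf_{t,\theta}\Big|\sum_kc^k(t)e^{i\langle k,\theta\rangle}\Big|>0 .
\]
\end{assumption}

We may take the same $\gamma$ here and in \eqref{eq:balanced}. The bracket of
$W$ is $\int_0^tA(s)ds$, where $A(s)$ is a deterministic circulant matrix. Its
eigenvalues lie in an interval $[A_-,A_+]\subset(0,\infty)$ which does not
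depend on $n$ or $s$.

\begin{assumption}\label{as:b}
$\mathfrak b$ is continuous on $[0,T]\times\T$, and
\begin{align*}
|\mathfrak b_t(x)-\mathfrak b_t(x')|&\le
C(1+\norm{x}_t^2+\norm{x'}_t^2)\norm{x-x'}_t,\\
\mathfrak b_t(x)-\mathfrak b_t(x')&\le C\norm{x-x'}_t\qquad\text{whenever }x_t\ge x'_t .
\end{align*}
\end{assumption}

\section{Proofs of Parts (i) and (ii)}\label{sec:proofs}

We first remove the internal dynamics. For $y\in\T$ consider the equation
$x_t=U_{ini}+\int_0^t\mathfrak b_s(x)ds+y_t$. It is locally solvable by Picard
iteration. For two solutions, the one-sided bound applied on an excursion of
$x-x'$ from zero gives
$\norm{x-x'}_t\le2\norm{y-y'}_t+C\int_0^t\norm{x-x'}_sds$, as in
\cite[Lemma 9]{FM}. Comparison with $x'=0$ excludes explosion. Hence the
solution map $x=\Psi(y)$ is a homeomorphism of $\T$, and
\begin{equation}\label{eq:Psi}
\norm{\Psi y-\Psi y'}_t\le C\norm{y-y'}_t,\qquad
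\norm{y}_T\le C(1+\norm{\Psi y}_T^3).
\end{equation}
Writing $U^j=\Psi(Y^j)$, equation \eqref{eq:model} becomes
\[
Y_t=\int_0^th_s(Y)ds+W_t,\qquad
h^j_t(Y)=\sum_{k\in V_n}J^k\Lambda_t(\Psi Y^j,\Psi Y^{j+k}).
\]
For fixed $n$ and a bounded nonanticipating drift $g$, Girsanov's theorem gives
a unique law $P^g$ on $\T^{V_n}$ solving this equation with $g$ in place of $h$.
Its expectation is $E^g$. It suffices to study $\hat\mu^n(Y)$ under $P^h$.

By \eqref{eq:Psi}, $\Lambda_t(\Psi\cdot,\Psi\cdot)$ is again a rule of order
$\alpha$. For the rest of this section we call it $\Lambda$, and we rescale $J$
so that $|\Lambda|_\alpha\le1$. We measure drifts by
\[
\norm{g}_*^2=\sum_{j\in V_n}\int_0^T(g^j_t)^2dt,\qquad
\norm{g}_\psi=\inf\big\{\Delta>0:E^0\exp(\Delta^{-2}\norm{g}_*^2)\le e^N\big\}.
\]
We call $\norm{g}_*^2$ the energy of $g$. By convexity $\norm{\cdot}_\psi$
satisfies the triangle inequality. If $\norm{g}_*^2\le\Delta^2N$ surely, then
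$\norm{g}_\psi\le\Delta$.

\subsection{Changes of Drift}

\begin{lemma}\label{lem:girsanov}
Let $Q'=\mathcal DQ$ be a Girsanov transformation which adds the drift $g$ to a
continuous $Q$-martingale with bracket $\int A(s)ds$. Then, for $p\ge1$,
\[
E_Q\mathcal D^p\le\big(E_Q\exp(2p^2\norm{g}_*^2/A_-)\big)^{1/2}.
\]
If $\norm{g}_*^2\le H$ on an event $E$, then $Q(E)^2\le e^{H/A_-}Q'(E)$.
\end{lemma}

\begin{proof}
We have $\mathcal D=\exp(M_T-\frac12\langle M\rangle_T)$ for a local martingale
$M$ with $\langle M\rangle_T\le\norm{g}_*^2/A_-$. For the first claim, apply the
Cauchy--Schwarz inequality to
$\mathcal D^p\le e^{pM_T-p^2\langle M\rangle_T}e^{p^2\langle M\rangle_T}$. For
the second, note that $Q(E)^2\le Q'(E)\,E_Q[\one_E\mathcal D^{-1}]$ and that
$\mathcal D^{-1}=e^{-M_T-\langle M\rangle_T/2}e^{\langle M\rangle_T}$.
\end{proof}

Call a drift \emph{local} if it has the form
$g^j_t(Y)=\sum_{k\in V_n\cap V_R}J^k\Lambda'_t(Y^j,Y^{j+k})$, with $R$ fixed and
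$\Lambda'$ a rule of order one. The next lemma is what we need from \cite{FM}.

\begin{lemma}\label{lem:local}
If $g$ is local, the laws of $\hat\mu^n(Y)$ under $P^g$ satisfy an LDP with a
good rate function.
\end{lemma}

\begin{proof}
Take a positive summable sequence $\upsilon^k$, even in each coordinate, which
dominates $\norm{c^k}_T+\norm{\dot c^k}_T$. By \cite[Lemma 5]{FM} there are
positive summable weights $\lambda$ with $\lambda*\upsilon\le C\lambda$. On the
space with norm $(\sum_j\lambda^j\norm{X^j}_T^2)^{1/2}$, the empirical measures
$\hat\mu^n(B)$ satisfy an LDP with a good rate function \cite[Theorem 15]{FM}.
The map $B\mapsto W$, written by integration by parts, is continuous on this
space \cite[Lemma 14]{FM}. Shifts are bounded there, so Picard iteration gives a
Lipschitz solution map $W\mapsto Y$. Both maps commute with shifts. For $n\ge R$
the measure $\hat\mu^n(Y)$ is therefore a fixed continuous function of
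$\hat\mu^n(B)$, and the contraction principle applies.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $g_L$ be local drifts, with rate functions $I_L$. If
$\sup_n\norm{h-g_L}_\psi\to0$ as $L\to\infty$, then the laws of $\hat\mu^n(Y)$
under $P^h$ satisfy an LDP with the good rate function $I=\lim_LI_L$.
\end{proposition}

\begin{proof}
Choose $\Delta_L\to0$ with $\Delta_L>\sup_n\norm{h-g_L}_\psi$, and fix a large
$L_0$. Let $L\ge L_0$, and let $g$ be $h$ or $g_L$. Then
\[
\norm{g}_*^2\le CN+3\norm{h-g_{L_0}}_*^2+3\norm{h-g_L}_*^2 .
\]
Lemma \ref{lem:girsanov} gives $E^0(dP^g/dP^0)^2\le e^{CN}$, and hence
$E^g\exp(\frac12\Delta_L^{-2}\norm{h-g_L}_*^2)\le e^{CN}$. Apply the lemma again
with $p=p_L=\sqrt{A_-}/(2\Delta_L)$. Each of $P^h$ and $P^{g_L}$ then has a
density with respect to the other whose $p$-th moment is at most $e^{CN}$. By
H\"older's inequality, for every event $E$,
\begin{equation}\label{eq:compare}
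P^h(E)\le e^{CN/p}P^{g_L}(E)^{1-1/p},\qquad
P^{g_L}(E)\le e^{CN/p}P^{h}(E)^{1-1/p}.
\end{equation}

Let $\underline I(\mu)$ and $\overline I(\mu)$ be the suprema, over open
neighbourhoods $O$ of $\mu$, of the lower and the upper limit of
$-N^{-1}\log P^h(\hat\mu^n(Y)\in O)$. For $P^{g_L}$ both quantities equal
$I_L(\mu)$ \cite[Theorem 4.1.18]{DZ}. Thus \eqref{eq:compare} gives
\[
\underline I\ge(1-1/p_L)I_L-C/p_L,\qquad I_L\ge(1-1/p_L)\overline I-C/p_L .
\]
Since $p_L\to\infty$, we obtain $\underline I=\overline I=\lim_LI_L$. The weak
LDP follows \cite[Theorem 4.1.11]{DZ}. Exponential tightness passes from a
single $P^{g_L}$ to $P^h$ by \eqref{eq:compare}, and \cite[Lemma 1.2.18]{DZ}
completes the proof.
\end{proof}

\subsection{The Input from One Scale}

We now assume that $J$ is balanced. For $\ell\ge1$ put
\[
D_\ell=\{k\in V_n:2^\ell<|k|\le2^{\ell+1}\},\qquad
s_\ell=\kappa_{2^{\ell+1}}-\kappa_{2^\ell},\qquad
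h^{\ell,j}_t(X)=\sum_{k\in D_\ell}J^k\Lambda_t(X^j,X^{j+k}).
\]
The hypotheses of (i) and of (ii) each imply that $s_\ell\le C\ell$, which we
also assume. The discrete Fourier transform and \eqref{eq:balanced} give, for
$v\in\R^{V_n}$,
\begin{equation}\label{eq:opnorm}
\sum_j\Big(\sum_{k\in D_\ell}J^kv^{j+k}\Big)^2\le C2^{-2\gamma\ell}\sum_j(v^j)^2,
\qquad\sum_{k\in D_\ell}(J^k)^2\le C2^{-2\gamma\ell}.
\end{equation}
This does not apply directly to $h^\ell$, because the first argument of
$\Lambda$ varies with $j$. We deal with this in two ways: by rounding $X^j$ to a
finite set of paths, and by using its near independence from distant neurons.

The following inequality is known; see \cite{CDP} for Gaussian vectors. The
short proof is Neveu's argument for hypercontractivity \cite{Ne}.

\begin{lemma}\label{lem:neveu}
Let $(M^j)$ be a finite family of continuous martingales starting from zero,
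whose bracket has a deterministic density $A'(t)$ with eigenvalues in
$[A_-/2,2A_+]$. Put $q=4A_+/A_-$. For Borel functions $f_j\ge1$ on $\T$,
\[
\E\prod_jf_j(M^j)\le\prod_j\big(\E f_j(M^j)^q\big)^{1/q}.
\]
\end{lemma}

\begin{proof}
We may take the $f_j$ bounded. Martingale representation for $M^j$ gives
\[
f_j(M^j)^q=\E[f_j(M^j)^q]\,
\exp\Big(\int\varphi^jdM^j-\tfrac12\int A'_{jj}(\varphi^j)^2dt\Big).
\]
Let $M'=q^{-1}\sum_j\int\varphi^jdM^j$. Since $A'\le q\,\mathrm{diag}\,A'$, we
have $\langle M'\rangle\le q^{-1}\sum_j\int A'_{jj}(\varphi^j)^2dt$. So
$\prod_jf_j(M^j)$, divided by the claimed bound, is at most
$\exp(M'_T-\frac12\langle M'\rangle_T)$. The mean of this is at most one.
\end{proof}

The next lemma says how well a perturbed Brownian path can be described by
$\gamma\ell$ bits. It uses the link between small balls and metric entropy
found by Kuelbs and Li \cite{KL}.

\begin{lemma}\label{lem:nets}
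There are sets $\mathcal N_\ell\subset\T$ with
$|\mathcal N_\ell|\le C2^{\gamma\ell}$, and a Borel function
$Z:\T\to[0,\infty]$ with $\E\exp(cZ(W^j)^2)\le C$, for which the following
holds. Put $\rho_\ell(x)=\min(1,\mathrm{dist}(x,\mathcal N_\ell))$. For each
absolutely continuous $f$ with $f_0=0$ and $\dot f\in L^2$, there are numbers
$K_m(f)\ge0$ with $\sum_{m\ge0}K_m(f)^2\le C\int_0^T\dot f^2$ and
\begin{equation}\label{eq:nets}
\rho_\ell(w+f)^\alpha\le C\ell^{-\beta}\big(\sqrt\ell+Z(w)+K_m(f)\big)
\qquad\text{for }w\in\T,\ 2^m\le\ell<2^{m+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat f_i$ be the cosine coefficients of $f$ on $[0,T]$, and put
$\norm{f}_{H^s}^2=\sum_{i\ge0}(1+i)^{2s}\hat f_i^2$. For $s>1/2$, the unit ball
of $H^s$ can be covered by $2^k$ uniform balls of radius $C(1+k)^{-s}$
\cite{BS}. Take the centres for $k=\lfloor\gamma\ell/4\rfloor$, and multiply
them by $0,1,\dots,\ell^2$. For $s\in\{\frac34,1,2\}$ the resulting set
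$\mathcal N^s_\ell$ satisfies
\[
\min\big(1,\mathrm{dist}(f,\mathcal N^s_\ell)\big)\le C\ell^{-s}(1+\norm{f}_{H^s})
\qquad\text{for all }f\in H^s .
\]
Let $\mathcal N_\ell=\mathcal N_\ell^{3/4}+\mathcal N_\ell^1+\mathcal N_\ell^2$.
It has at most $(1+\ell^2)^32^{3\gamma\ell/4}$ elements.

Put $Z_\ell(w)=\inf\{\norm{f'}_{H^1}:\norm{w-f'}_T<\ell^{-1/2}\}$. The path
$W^j$ is a Brownian motion run at a deterministic speed in $[A_-,A_+]$. Hence
$\PP(\norm{W^j}_T<\ell^{-1/2})\ge e^{-C\ell}$, and its Cameron--Martin unit ball
is bounded in $H^1$. By Borell's inequality \cite{Bo}, a set of Gaussian measure
at least $e^{-u}$, enlarged by $\sqrt{2u}+z$ times this ball, has measure at
least $1-e^{-z^2/2}$. Therefore
$\PP(Z_\ell(W^j)>C_1\sqrt\ell+z)\le e^{-cz^2}$ for $z\ge0$. Define
$Z=\sup_\ell(Z_\ell-(C_1+1)\sqrt\ell)_+$. Then
$\PP(Z(W^j)>z)\le\sum_\ell e^{-c(\ell+z^2)}$, which gives the moment bound.

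Split $f=f'_m+f''_m$, where $f'_m$ contains the frequencies with $1+i\le2^m$.
Put
\[
K_m(f)=2^{-m}\norm{f'_m}_{H^2}+2^{m/4}\norm{f''_m}_{H^{3/4}}.
\]
Summing two geometric series for each $i$ gives
$\sum_mK_m(f)^2\le C\norm{f}_{H^1}^2\le C\int\dot f^2$. Approximating $f''_m$,
$w$ and $f'_m$ from the three sets respectively, we find
\[
\rho_\ell(w+f)\le C\ell^{-1/2}\big(1+\ell^{-1/2}(Z(w)+K_m(f))\big).
\]
Now \eqref{eq:nets} follows, because $u^\alpha\le u$ for $u\ge1$.
\end{proof}

Let
$G^{\ell,j}_t(X)=\max_{x\in\mathcal N_\ell}|\sum_{k\in D_\ell}J^k\Lambda_t(x,X^{j+k})|$.
For any path $x'$ which agrees with $X^j$ on $[0,t]$,
\begin{equation}\label{eq:round}
|h^{\ell,j}_t(X)|\le G^{\ell,j}_t(X)+2s_\ell\,\rho_\ell(x')^\alpha,\qquad
\sum_jG^{\ell,j}_t(X)^2\le C2^{-\gamma\ell}N .
\end{equation}
The first bound is the H\"older property of $\Lambda$. The second follows by
adding \eqref{eq:opnorm} over $x\in\mathcal N_\ell$.

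We next show that, under the law of the noise, very few neurons receive an
appreciable input from scale $\ell$. For part (ii) we need this when only the
neurons in a set $\Sa\subset V_n$ transmit. Put
\[
h^{\ell,j}_{t,\Sa}(X)=\sum_{k\in D_\ell}J^k\one_\Sa(j+k)\Lambda_t(X^j,X^{j+k}),\qquad
\B_\Sa(X)=\{j:|h^{\ell,j}_{t,\Sa}(X)|>2^{-\eta\ell}\}.
\]

\begin{lemma}\label{lem:bad}
There are $\eta\in(0,\gamma/2)$ and $\ell_0$ such that, for all $\ell\ge\ell_0$
and all $n$, $t$ and $\Sa$,
\[
\E\,2^{\eta\ell|\B_\Sa(W)|}\le\exp(2^{-\eta\ell}N).
\]
\end{lemma}

\begin{proof}
We may assume that $2^\ell<n$, since otherwise $D_\ell$ is empty. Let $\bar W$
be the noise obtained by keeping only the $c^k$ with $|k|\le2^{\ell-3}$. For
large $\ell$, Lemma \ref{lem:neveu} applies to any subfamily of $\bar W$. Two
subfamilies at a distance greater than $2^{\ell-2}$ on the torus are
independent.

\textit{Step 1: the truncated noise.}
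Cut the torus into boxes whose sides have between $2^{\ell-2}$ and $2^{\ell-1}$
points. Colour them greedily so that distinct boxes of one colour are more than
$2^{\ell+2}$ apart. The number $C_d$ of colours needed depends only on $d$. Let
$F$ be the union of the boxes of one colour. Then $F+D_\ell$ is at a distance
greater than $2^{\ell-1}$ from $F$. So $(\bar W^j)_{j\in F}$ is independent of
$(\bar W^i)_{i\in F+D_\ell}$.

Let $\nu$ be the common law of the $\bar W^j$, and put
\[
p_j=\nu\Big\{x:\Big|\sum_{k\in D_\ell}J^k\one_\Sa(j+k)\Lambda_t(x,\bar W^{j+k})\Big|
>2^{-\gamma\ell/2}\Big\}.
\]
Chebyshev's inequality, and \eqref{eq:opnorm} for each fixed $x$, give
$\sum_jp_j\le C2^{-\gamma\ell}N$ surely. Let
$\B'=\{j:|h^{\ell,j}_{t,\Sa}(\bar W)|>2^{-\gamma\ell/2}\}$. Condition on
$(\bar W^i)_{i\in F+D_\ell}$ and apply Lemma \ref{lem:neveu}. For $z\ge1$ this
gives $\E z^{|\B'\cap F|}\le\E\prod_{j\in F}(1+z^qp_j)^{1/q}$. By H\"older's
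inequality over the colours,
\begin{equation}\label{eq:B1}
\E z^{|\B'|}\le\exp\big(Cz^{qC_d}2^{-\gamma\ell}N\big).
\end{equation}

\textit{Step 2: the error of truncation.}
Put $\mathsf r^j=\norm{W^j-\bar W^j}_T$. Integration by parts, Young's
inequality and Assumption \ref{as:noise} give
$\sum_j(\mathsf r^j)^2\le C2^{-2\gamma\ell}\sum_j\norm{B^j}_T^2$. Replacing
$\bar W$ by $W$ changes $h^{\ell,j}_{t,\Sa}$ by at most
\[
\mathsf d^j=\sum_{k\in D_\ell}|J^k|\big((\mathsf r^j)^\alpha+(\mathsf r^{j+k})^\alpha\big),
\qquad\text{and}\qquad
\sum_j(\mathsf d^j)^{2/\alpha}\le(2s_\ell)^{2/\alpha}\sum_j(\mathsf r^j)^2 .
\]
Hence $\B''=\{j:\mathsf d^j>2s_\ell2^{-\alpha\gamma\ell/2}\}$ has at most
$C2^{-\gamma\ell}\sum_j\norm{B^j}_T^2$ elements.

Take $\eta=\alpha\gamma/(4qC_d)$ and $z=2^{2\eta\ell}$. Since
$\E\exp(u\norm{B^j}_T^2)\le e^{Cu}$ for small $u\ge0$, we have
$\E z^{|\B''|}\le\exp(C\ell2^{-\gamma\ell}N)$ for large $\ell$. The right side
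of \eqref{eq:B1} is at most $\exp(C2^{-\gamma\ell/2}N)$. Since $s_\ell\le C\ell$
and $\eta<\alpha\gamma/2$, we also have $\B_\Sa(W)\subset\B'\cup\B''$ for large
$\ell$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{The Large Deviation Principle}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $\delta_\ell=2^{-\eta\ell}+s_\ell\ell^{-\beta}$. The hypothesis says that
$\sum_\ell\delta_\ell<\infty$. Let $\ell\ge\ell_0$ and $\B=\B_{V_n}(W)$. For
$j\in\B$ we use \eqref{eq:round} and \eqref{eq:nets} with $f=0$. Thus for every
$j$,
\[
|h^{\ell,j}_t(W)|\le2^{-\eta\ell}+G^{\ell,j}_t(W)
+Cs_\ell\ell^{-\beta}\big(\sqrt\ell\,\one_\B(j)+Z(W^j)\big),
\]
and therefore
\[
\sum_jh^{\ell,j}_t(W)^2\le C\delta_\ell^2\Big(N+\ell|\B|+\sum_jZ(W^j)^2\Big).
\]
Lemma \ref{lem:bad} controls the exponential moment of $\ell|\B|$. Lemmas
\ref{lem:neveu} and \ref{lem:nets} control that of $\sum_jZ(W^j)^2$. Hence
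$\E\exp(c\delta_\ell^{-2}\sum_jh^{\ell,j}_t(W)^2)\le e^{CN}$ for every $t$. We
apply Jensen's inequality once to integrate over time, and once to replace
$e^{CN}$ by $e^N$. This gives
\[
\norm{h^\ell}_\psi\le C\delta_\ell .
\]

The functions
\[
\Lambda^{(M)}_t(x,y)=\inf_{x',y'}
\big\{\Lambda_t(x',y')+M\norm{x-x'}_t+M\norm{y-y'}_t\big\}
\]
are rules of order one, and converge uniformly to $\Lambda$ as $M\to\infty$. If
$\alpha=1$ and $M\ge1$, they equal $\Lambda$. Let $g_L$ be the local drift with
range $2^L$ and rule $\Lambda^{(M)}$, where $M\ge1$ is so large that
$\sqrt T\kappa_{2^L}\sup|\Lambda-\Lambda^{(M)}|\le1/L$. For $L\ge\ell_0$,
\[
\sup_n\norm{h-g_L}_\psi\le\frac1L+C\sum_{\ell\ge L}\delta_\ell .
\]
This tends to zero, so Proposition \ref{prop:approx} applies.
\end{proof}

\subsection{Exponential Tightness at the Critical Exponent}

Under the hypothesis of (ii) the series $\sum\delta_\ell$ may diverge. We
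therefore follow the energy of each neuron separately. A neuron whose energy is
$\En$ will turn out to be sensitive only to the scales $\ell\le C\En$.

Let $H\ge1$, let $E$ be an event with $P^h(E)\ge e^{-HN}$, and put
$Q=P^h(\cdot\,|E)$. The relative entropy of $Q$ with respect to $P^h$ is at most
$HN$. By Girsanov's theorem under finite entropy \cite{Fo,Le}, there is a
progressively measurable $u$ with $E_Q\norm{u}_*^2\le2A_+HN$ such that
\[
Y_t=w_t+\int_0^tv_s\,ds,\qquad v=h(Y)+u,
\]
where $w$ is a $Q$-martingale with bracket $\int A(s)ds$. In particular $w$ has
the law of $W$. Let $\mathbf P$ and $\mathbf E$ refer to $Q$ together with an
independent uniform index $j\in V_n$. Define
\[
\En^j_t=3+\int_0^t(v^j_s)^2ds,\qquad\Phi(t)=\mathbf E\,(\log\En^j_t)^4 .
\]
We have $1\le\Phi(t)<\infty$, because $h$ is bounded for fixed $n$. The
constants below do not depend on $E$ or $H$. We prove the following lemma after
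using it.

\begin{lemma}\label{lem:low}
There is $\epsilon>0$ such that, for all $\ell\ge1$ and all $t$,
\[
\Big(\mathbf E\big[h^{\ell,j}_t(Y)^2\,\one\{\En^j_t\le\epsilon\ell\}\big]\Big)^{1/2}
\le C\ell2^{-\epsilon\ell/2}+Cs_\ell\ell^{-2}\Phi(t)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The hypothesis gives $\sum_{2^m\le\ell<2^{m+1}}s_\ell\ell^{-\beta}\le C$ for all
$m$. In particular $\sum_\ell s_\ell\ell^{-2}<\infty$. Put
\[
\mathcal R^j_t=\kappa_2+\sum_{\ell\ge1}G^{\ell,j}_t(Y)
+\sum_{\ell\ge1}|h^{\ell,j}_t(Y)|\,\one\{\En^j_t\le\epsilon\ell\}.
\]
By \eqref{eq:round} and Lemma \ref{lem:low},
$\mathbf E(\mathcal R^j_t)^2\le C\Phi(t)$. For the scales
$\ell<\En^j_t/\epsilon$ we use \eqref{eq:round} and \eqref{eq:nets}, with
$x'=w^j+f$ and $f_s=\int_0^{s\wedge t}v^j$. Writing $\En=\En^j_t$, we get
\begin{align*}
|h^j_t(Y)|&\le\mathcal R^j_t
+C\sum_{m:\,2^m<\En/\epsilon}\big(2^{m/2}+Z(w^j)+K_m(f)\big)\\
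&\le\mathcal R^j_t+C\sqrt{\En\log\En}+CZ(w^j)\log\En .
\end{align*}
Here we used that the sum has at most $C\log\En$ terms and that
$\sum_mK_m(f)^2\le C\En$. Since $(\log x)^5/x$ is bounded for $x\ge3$,
\[
\frac d{dt}(\log\En)^4=\frac{4(\log\En)^3}{\En}(v^j_t)^2
\le C\big((\log\En)^4+Z(w^j)^2+(\mathcal R^j_t)^2+(u^j_t)^2\big).
\]
Thus $\Phi(t)\le CH+C\int_0^t\Phi(s)ds$, and Gronwall's inequality gives
$\Phi(T)\le CH$.

The laws of $w^j$ form a tight family, and bounded sets of $H^1$ are relatively
compact in $\T$. So for fixed $H$ the laws of $Y^j$ under $\mathbf P$ are tight,
uniformly in $n$ and $E$. For $H=i\in\{1,2,\dots\}$, choose a compact
$\mathcal K_i\subset\T$ whose complement has mass at most $2^{-i}$ under all
these laws. Let $E_i$ be the event that more than $2^{-i}N$ of the paths $Y^j$
lie outside $\mathcal K_i$. Then $P^h(E_i)<e^{-iN}$, since otherwise the choice
$E=E_i$ would contradict the definition of $\mathcal K_i$.

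The stationary measures $\mu$ with $\mu(X^0\notin\mathcal K_i)\le2^{-i}$ for all
$i\ge i_0$ form a compact set, by Prokhorov's theorem. The probability that
$\hat\mu^n(Y)$ lies outside it is at most $2e^{-i_0N}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
We will take $\epsilon\le\eta/4$ small. Since $|h^{\ell,j}_t|\le s_\ell$, it
suffices to treat large $\ell$. Let
$\mathcal L=\{j:\En^j_t\le\epsilon\ell\}$.

\textit{Step 1: stopping the neurons of very high energy.}
Put
\[
X^i_s=w^i_s+\int_0^sv^i_r\,\one\{\En^i_r\le2^{\epsilon\ell}\}\,dr .
\]
The drift of $X^i$ has energy at most $2^{\epsilon\ell}$. Moreover $X^i=Y^i$ on
$[0,t]$ unless $\En^i_t>2^{\epsilon\ell}$. For $j\in\mathcal L$, therefore,
\[
|h^{\ell,j}_t(Y)-h^{\ell,j}_t(X)|\le
2\sum_{k\in D_\ell}|J^k|\,\one\{\En^{j+k}_t>2^{\epsilon\ell}\}.
\]
By Markov's inequality, the norm of the right side in $L^2(\mathbf P)$ is at
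most $Cs_\ell\ell^{-2}\Phi(t)^{1/2}$.

\textit{Step 2: a sparse set of transmitters.}
Put $p=2^{-\eta\ell/2}$ and $N'=\lceil2^{-\epsilon\ell}N\rceil$. Fix sets
$\Sa,F\subset V_n$ with $|\Sa|\le4pN$ and $|F|=N'$. Remove the drifts of the
$X^i$ with $i\in F\cup\Sa$ on $[0,t]$ by a Girsanov transformation. This is
allowed because their energies are bounded. Under the new measure,
$(X^i)_{i\in F\cup\Sa}$ has the law of $(W^i)_{i\in F\cup\Sa}$ on $[0,t]$. The
event $F\subset\B_\Sa(X)$ depends only on these paths. On the event
$F\subset\mathcal L$, the energy removed is at most
\[
N'\epsilon\ell+4pN2^{\epsilon\ell}\le N'(\epsilon\ell+4).
\]
Lemmas \ref{lem:girsanov} and \ref{lem:bad} now give
\[
Q\big(F\subset\mathcal L\cap\B_\Sa(X)\big)^2
\le e^{N'(\epsilon\ell+4)/A_-}\,\PP(|\B_\Sa(W)|\ge N')
\le\big(e^{1+(\epsilon\ell+4)/A_-}2^{-\eta\ell}\big)^{N'}.
\]
There are at most $(e2^{\epsilon\ell})^{N'}$ choices of $F$. If $\epsilon$ is
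small in terms of $\eta$ and $A_-$, and $\ell$ is large, a union bound yields
$Q(|\mathcal L\cap\B_\Sa(X)|\ge N')\le2^{-\epsilon\ell}$. Hence
\begin{equation}\label{eq:sparse}
\mathbf P\big(j\in\mathcal L\cap\B_\Sa(X)\big)\le2\cdot2^{-\epsilon\ell}
\qquad\text{whenever }|\Sa|\le4pN .
\end{equation}

\textit{Step 3: sampling.}
Now let $\Sa$ contain each site independently with probability $p$. Given $X$
and $j$, the variable $p^{-1}h^{\ell,j}_{t,\Sa}(X)$ has mean $h^{\ell,j}_t(X)$.
By \eqref{eq:opnorm}, its variance is at most $Cp^{-1}2^{-2\gamma\ell}\le p^2/4$.
Suppose that $|h^{\ell,j}_t(X)|>2p$. Then with probability at least $1/2$ we
have both $|\Sa|\le4pN$ and $|h^{\ell,j}_{t,\Sa}(X)|>p^2=2^{-\eta\ell}$. So
\eqref{eq:sparse} gives
\[
\mathbf P\big(j\in\mathcal L,\ |h^{\ell,j}_t(X)|>2p\big)\le4\cdot2^{-\epsilon\ell}.
\]
The norm of $h^{\ell,j}_t(X)\one_{\mathcal L}(j)$ in $L^2(\mathbf P)$ is
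therefore at most $2p+2s_\ell2^{-\epsilon\ell/2}$. Together with Step 1, this
proves the lemma.
\end{proof}

\section{A Learning Rule which Produces Runaway Activity}\label{sec:runaway}

We now prove Theorem \ref{thm:main}(iii). The weights are assumed only to be
square summable, with $\kappa_n\ge c(\log n)^a$ for large $n$. Rules are again
functions of the original paths $U^j=\Psi(Y^j)$.

Each neuron will record one digit of its position in each of a sequence of
shrinking time intervals. The digits still to come are stored in the fractional
part of the last record. A single neuron cannot read them, because of the noise,
but an average over its neighbours can. The device of sending many digits in one
real number, which is repeatedly magnified, is familiar from the feedback coding
of Schalkwijk and Kailath \cite{SK}. We also attach random labels to the digits.
These suppress the input from distant neurons which happen to share the same
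recorded digits.

\subsection{Definition of the Rule}

Put $\vartheta=(a-\beta)/2$. For $\ell\ge0$ let
\[
\varepsilon_\ell=(\ell+1)^{-1/2},\qquad\tau_\ell=c_T(\ell+1)^{-1-\vartheta},\qquad
t_\ell=\sum_{i<\ell}\tau_i,\qquad
R_\ell(y)=\frac{y_{t_{\ell+1}}-y_{t_\ell}}{\varepsilon_\ell},
\]
where $c_T$ is chosen so that $\sum_\ell\tau_\ell=T$. Let $\psi_\ell$ be the
tent function on $[t_\ell,t_{\ell+1}]$ with integral one. Its height is
$2/\tau_\ell$.

A \emph{symbol} is an integer $\omega\in\{1,\dots,2^{d+1}\}$. We identify it,
through a fixed bijection, with a pair $(e,\chi)\in\{0,1\}^d\times\{-1,1\}$. Put
$\Theta=2^{d+4}$. Let $\mathcal G_\ell$ be the set of $y\in\T$ such that, for
every $i\le\ell$, there is a symbol $\omega_i(y)=(e_i(y),\chi_i(y))$ with
\[
-\tfrac18\le R_i(y)-\omega_i(y)\le\tfrac38,\qquad\text{and}\qquad
\norm{y}_{t_{i+1}}\le\Theta\sqrt{i+1}.
\]
These symbols are unique.

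Let $m=m_\ell=\lfloor\ell/(2d+2)\rfloor$ and $r=r_\ell=\lfloor2^{m/2}\rfloor$.
Fix $\ell_1$ so large that $\kappa_{r_\ell}\ge c\ell^a$ for all $\ell\ge\ell_1$.
For $y,y'\in\mathcal G_\ell$ put $k=\sum_{i<m}2^i(e_i(y')-e_i(y))\in\Z^d$, and
define
\begin{align*}
\sigma_\ell(y,y')&=\mathrm{sgn}(J^k)\,\one\{|k|\le r\}\,
\one\{\omega_i(y)=\omega_i(y')\text{ for }m\le i<\ell\}\,\chi_\ell(y)\chi_\ell(y'),\\
F_\ell(\Psi y,\Psi y')&=\sigma_\ell(y,y')\,\Theta\,\big(R_\ell(y')-\omega_\ell(y')\big).
\end{align*}

\begin{lemma}\label{lem:rule}
The functions $F_\ell$ extend to $\T\times\T$ in such a way that
\begin{equation}\label{eq:rule}
\Lambda_t=\sum_{\ell\ge\ell_1}
\frac{\varepsilon_{\ell+1}\psi_{\ell+1}(t)}{\kappa_{r_\ell}}\,F_\ell
\end{equation}
is a continuous rule with $|\Lambda|_\alpha\le C\ell_1^{-\vartheta}$, where $C$
does not depend on $\ell_1$.
\end{lemma}

\begin{proof}
Let $y,\bar y\in\mathcal G_\ell$, $x=\Psi y$, $\bar x=\Psi\bar y$ and
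$i\le\ell$. By \eqref{eq:Psi}, $x$ and $\bar x$ are bounded by $C\sqrt{i+1}$ on
$[0,t_{i+1}]$. Since $y=x-U_{ini}-\int\mathfrak b_s(x)ds$, Assumption \ref{as:b}
gives
\[
|R_i(y)-R_i(\bar y)|\le\varepsilon_i^{-1}\big(2+C\tau_i(i+1)\big)\norm{x-\bar x}_{t_{i+1}}
\le C\varepsilon_\ell^{-1}\norm{x-\bar x}_{t_{\ell+1}}.
\]
If $\omega_i(y)\ne\omega_i(\bar y)$, the left side is at least $1/2$. Also
$|F_\ell|\le\Theta$. Hence $F_\ell$ is $C/\varepsilon_\ell$-Lipschitz on its
domain, for the sum of the seminorms $\norm{\cdot}_{t_{\ell+1}}$ of its two
arguments. Extend it by McShane's formula and truncate at $\pm\Theta$. This
preserves both bounds, so its $\alpha$-H\"older constant is at most
$C\ell^{\alpha/2}$.

The coefficient of $F_\ell$ in \eqref{eq:rule} vanishes outside
$(t_{\ell+1},t_{\ell+2})$. It is at most
$C\ell^{1/2+\vartheta-a}=C\ell^{-\alpha/2-\vartheta}$. This gives the bound on
$|\Lambda|_\alpha$. It also shows that the series converges uniformly, so that
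$\Lambda$ is continuous.
\end{proof}

From now on $\ell_1$ is fixed so that $|\Lambda|_\alpha\le\delta$, and the
constants may depend on it.

\subsection{The Paths to be Followed}

Let $L=\lfloor\log_2n\rfloor>\ell_1$, and represent the torus by the box
$\{0,\dots,2n\}^d$. Write a site in binary as $j=\sum_i2^ie_i(j)$, with
$e_i(j)\in\{0,1\}^d$. Give each dyadic cube of $\Z^d$ a label $\pm1$, to be
chosen below. Let $\chi_i(j)$ be the label of the cube of side $2^i$ which
contains $j$. Put
\[
\omega_i(j)=(e_i(j),\chi_i(j)),\qquad
z_\ell(j)=\sum_{i\ge0}\Theta^{-i}\omega_{\ell+i}(j),\qquad
\phi^j_t=\sum_{\ell\le L}\varepsilon_\ell z_\ell(j)\int_0^t\psi_\ell(s)ds .
\]
The function $z_\ell$ is constant on dyadic cubes of side $2^\ell$, and involves
only the labels of cubes of side at least $2^\ell$. It satisfies
\begin{equation}\label{eq:z}
1\le z_\ell\le\Theta/4,\qquad\Theta(z_\ell-\omega_\ell)=z_{\ell+1}.
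\end{equation}
The next lemma says that, near $\phi$, the network supplies the drift $\dot\phi$
by itself, up to an error of bounded energy per neuron.

\begin{lemma}\label{lem:track}
For a suitable choice of labels, there is a set $\mathcal W\subset\T^{V_n}$,
determined by the paths on $[0,t_{L+1}]$, such that
$\PP(W\in\mathcal W)\ge e^{-CN}$ and, for all $w\in\mathcal W$,
\[
\max_j\norm{w^j}_{t_{L+1}}\le1,\qquad
\sum_j\int_0^{t_{L+1}}\big(h^j_t(\phi+w)-\dot\phi^j_t\big)^2dt\le CN .
\]
\end{lemma}

\begin{proof}
Let $\mathcal W_0$ be the set of $w$ with $\norm{w^j}_{t_{L+1}}\le1$ and
$|R_\ell(w^j)|\le1/8$ for all $j$ and all $\ell\le L$. For $w\in\mathcal W_0$ we
have $R_\ell(\phi^j+w^j)=z_\ell(j)+R_\ell(w^j)$. By \eqref{eq:z}, the path
$\phi^j+w^j$ lies in $\mathcal G_L$ and has the symbols $\omega_\ell(j)$. So the
numbers
\[
\pi^{ji}_\ell=\kappa_{r_\ell}^{-1}J^{i-j}\sigma_\ell(\phi^j+w^j,\phi^i+w^i)
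\]
do not depend on $w\in\mathcal W_0$. Here $i-j$ is reduced to $V_n$.

On $[0,t_{\ell_1+1}]$ we have $h=0$ and $|\dot\phi^j|\le C$. For
$\ell_1\le\ell<L$ and $t\in[t_{\ell+1},t_{\ell+2}]$, \eqref{eq:z} gives
\[
h^j_t(\phi+w)-\dot\phi^j_t
=\varepsilon_{\ell+1}\psi_{\ell+1}(t)\big(\xi^j_\ell+\zeta^j_\ell(w)\big),
\]
where
\[
\xi^j_\ell=\sum_i\pi^{ji}_\ell z_{\ell+1}(i)-z_{\ell+1}(j),\qquad
\zeta^j_\ell(w)=\Theta\sum_i\pi^{ji}_\ell R_\ell(w^i).
\]
Since $\int(\varepsilon_{\ell+1}\psi_{\ell+1})^2\le C\ell^\vartheta$, the energy
in the lemma is at most
\begin{equation}\label{eq:cost}
CN+C\sum_{\ell_1\le\ell<L}\ell^\vartheta\sum_j(\xi^j_\ell)^2+C\mathcal Q(w),\qquad
\mathcal Q(w)=\sum_{\ell_1\le\ell<L}\ell^\vartheta\sum_j\zeta^j_\ell(w)^2 .
\end{equation}

\textit{Step 1: nearby neurons.}
Fix $\ell$ and $j$, and consider the sites $i$ in the dyadic cube of side
$2^\ell$ which contains $j$. For these, $\chi_\ell(i)=\chi_\ell(j)$. The symbols
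with indices in $[m,\ell)$ agree exactly when $i$ and $j$ lie in one dyadic cube
of side $2^m$. In that case the vector $k$ in the definition of $\sigma_\ell$ is
$i-j$, which lies in $V_n$. So $\pi^{ji}_\ell=|J^{i-j}|/\kappa_r$ if $i$ is in
this small cube and $|i-j|\le r$, and $\pi^{ji}_\ell=0$ otherwise.

These weights add up to at most one. They add up to exactly one if $j+V_r$ is
contained both in the small cube and in the box. This fails for at most
$Cr2^{-m}N$ sites $j$. Since $z_{\ell+1}(i)=z_{\ell+1}(j)$, the nearby terms
cancel the term $-z_{\ell+1}(j)$ in $\xi^j_\ell$, except for a bounded error at
no more than $C2^{-m/2}N$ sites.

\textit{Step 2: distant neurons.}
Choose the labels independently and fairly. Consider the contribution to
$\xi^j_\ell$ of any other dyadic cube of side $2^\ell$. It is the label of that
cube multiplied by a quantity which does not involve this label. Nor does this
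label enter the contributions of the remaining cubes. So these contributions are
orthogonal.

Within one such cube, the sites whose digits $e_p$ agree with those of $j$ for
$m\le p<\ell$ lie in a single dyadic cube of side $2^m$. Their labels $\chi_p$
also agree with those of $j$, for all these $p$, with probability $2^{m-\ell}$.
By the Cauchy--Schwarz inequality, the sum of all distant contributions has mean
square at most
\[
C\,2^{m-\ell}\,2^{dm}\sum_k(J^k)^2\le C2^{-\ell/2}.
\]
With Step 1, this shows that the mean of $\sum_j(\xi^j_\ell)^2$ is at most
$C2^{-m_\ell/2}N$. We can therefore fix labels for which the middle term of
\eqref{eq:cost} is at most $CN$.

\textit{Step 3: the noise.}
The covariance matrix of $(R_\ell(W^i))_i$ is at most
$A_+\tau_\ell\varepsilon_\ell^{-2}\le C(\ell+1)^{-\vartheta}$ times the
identity. Thus
\[
\E\zeta^j_\ell(W)^2\le C\ell^{-\vartheta}\kappa_{r_\ell}^{-2}\sum_k(J^k)^2
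\le C\ell^{-\vartheta-2a}.
\]
Since $2a>1$, we have $\E\mathcal Q(W)\le C_2N$. Put
$\mathcal W=\mathcal W_0\cap\{\mathcal Q\le2C_2N\}$. The energy bound then
follows from \eqref{eq:cost}.

The Gaussian correlation inequality \cite{Ro,LM} states that the centred
Gaussian measure of an intersection of closed symmetric convex sets is at least
the product of their measures. It applies here, because each of our sets is a
decreasing limit of such sets in finite dimensions. With Markov's inequality for
$\mathcal Q$, it gives
\[
\PP(W\in\mathcal W)\ge\frac12\prod_j\Big(\PP(\norm{W^j}_T\le1)
\prod_{\ell\ge0}\PP\big(|R_\ell(W^j)|\le\tfrac18\big)\Big)\ge e^{-CN}.
\]
The inner product is bounded away from zero because $R_\ell(W^j)$ is a centred
Gaussian variable of variance at most $C(\ell+1)^{-\vartheta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $E=\{Y-\phi\in\mathcal W\}$. Then
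$P^{\dot\phi}(E)=\PP(W\in\mathcal W)\ge e^{-CN}$. Apply Lemma
\ref{lem:girsanov} on $[0,t_{L+1}]$, with $Q=P^{\dot\phi}$ and $g=h-\dot\phi$.
By Lemma \ref{lem:track},
\[
P^h(E)\ge e^{-CN}P^{\dot\phi}(E)^2\ge e^{-C'N}.
\]
On $E$, every neuron has
$Y^j_{t_{L+1}}\ge\sum_{\ell\le L}\varepsilon_\ell-1\ge\sqrt{L+1}-1$. The second
bound in \eqref{eq:Psi} now gives \eqref{eq:runaway}.

Let $\mathcal K\subset\mathcal P(\T^{\Z^d})$ be compact. There is an $M$ with
$\mu(\norm{X^0}_T\le M)\ge1/2$ for all $\mu\in\mathcal K$. By
\eqref{eq:runaway}, $\Pi^n(\mathcal K^c)\ge e^{-CN}$ for large $n$, where $C$
does not depend on $\mathcal K$. So $(\Pi^n)$ is not exponentially tight.
\end{proof}

\begin{remark}\label{rem:base}
Suppose that $\Lambda^0$ is another rule, whose drift satisfies
$\norm{h^0(Y)}_*^2\le CN$ for all $n$ and $Y$. Then \eqref{eq:runaway} also
holds for $\Lambda^0+\Lambda$. Adding $h^0$ only changes the constant in the
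energy bound of Lemma \ref{lem:track}.
\end{remark}

\section{An Application: FitzHugh--Nagumo Neurons with Balanced Hebbian
Synapses}\label{sec:example}

We return to the example of \cite[Section 5]{FM}, now with signed weights and
with noise satisfying Assumption \ref{as:noise}. After the recovery variable is
eliminated, the FitzHugh--Nagumo drift is
\[
\mathfrak b_t(x)=x_t-\tfrac13x_t^3-\int_0^te^{-\mathfrak c(t-s)}(x_s+\mathfrak a)\,ds ,
\]
which satisfies Assumption \ref{as:b}. Let every synapse start from the same
fraction $\mathfrak w_0\in[0,1]$ of its extreme value $J^k$. Under the Hebbian
rule this fraction evolves by
\[
\frac d{dt}\mathfrak w_t(x,y)=J^{corr}\big(1-\mathfrak w_t(x,y)\big)
\mathfrak v(x_t)\mathfrak v(y_t)-J^{dec}\,\mathfrak w_t(x,y).
\]
The interaction is $\Lambda^H_t(x,y)=\mathfrak w_t(x,y)f_1(x_t)f_2(y_t)$. Here
$J^{corr},J^{dec}\ge0$, and $\mathfrak v\ge0$, $f_1$, $f_2$ are bounded and
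Lipschitz. Thus $\Lambda^H$ is a rule of order one. This particular rule
preserves the cancellation at every scale. Beyond the threshold, however, an
arbitrarily small change of the rule can destroy the LDP.

\begin{proposition}\label{prop:hebb}
Let $J$ be balanced. For the rule $\Lambda^H$, the laws $(\Pi^n)$ satisfy an LDP
with a good rate function. If also $\liminf_n\kappa_n/(\log n)^a>0$ for some
$a>1$, then there are continuous rules arbitrarily close to $\Lambda^H$ in the
norm $|\cdot|_1$ for which \eqref{eq:runaway} holds.
\end{proposition}

\begin{proof}
Let $\mathbf J$ be the matrix on the torus with entries
$\mathbf J_{j,j+k}=J^k\one\{|k|>2^L\}$ for $k\in V_n$. By \eqref{eq:balanced},
its operator norm is at most $C2^{-\gamma L}$. Given paths $U$, let
$\mathbf M_t$ have the entries $\mathbf J_{ji}\mathfrak w_t(U^j,U^i)$, and let
$\mathbf V_t=\mathrm{diag}(\mathfrak v(U^j_t))$. Then
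\[
\dot{\mathbf M}_t=J^{corr}\,\mathbf V_t(\mathbf J-\mathbf M_t)\mathbf V_t
-J^{dec}\,\mathbf M_t,\qquad\mathbf M_0=\mathfrak w_0\mathbf J .
\]
By Gronwall's inequality, $\mathbf M_t$ has operator norm at most
$C2^{-\gamma L}$. The input to neuron $j$ from distances greater than $2^L$ is
$f_1(U^j_t)\sum_i(\mathbf M_t)_{ji}f_2(U^i_t)$. Hence the drift $g_L$ cut off at
distance $2^L$ satisfies $\norm{h-g_L}_*^2\le C2^{-2\gamma L}N$ surely.
Proposition \ref{prop:approx} gives the LDP. The case $L=1$ shows that
$\norm{h}_*^2\le CN$, so the second claim follows from Remark \ref{rem:base}
with $\alpha=1$.
\end{proof}

By Remark \ref{rem:example}, both conclusions hold almost surely for
$J^k=\pm|k|^{-p}$ ($k\neq0$) with independent fair signs and $d/2<p<d$. At
$p=d$, Theorem \ref{thm:main}(ii) shows that no bounded Lipschitz rule can
produce \eqref{eq:runaway}.

\end{document}
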